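\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}

\title{Sharp approximation thresholds for determinant maximization\\ under partition matroids with nearly full parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given vectors in $\R^d$ divided into parts of sizes $n_i$, we consider the problem of choosing $k_i$ vectors from part $i$, $d$ in total, so as to maximize their squared determinant. Sun and Vondr\'ak gave an $e^{O(d)}$-approximation. We ask how far this can be improved when some parts are nearly full, meaning that $\ell_i=n_i-k_i$ is small.

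Let $s=\sum_i\min(k_i,\ell_i)\le d$ be the largest number of vectors in which two solutions can differ. We prove that the optimal factor is $(\Theta(d/s))^{s/2}$. A randomized polynomial-time algorithm achieves $(Cd/s)^{s/2}$ for an absolute constant $C$. Achieving $(5d/s)^{s/2}$ is NP-hard at every fixed ratio $d/s$, already with two parts.

For a family of matroids we also find the exact threshold. Suppose that the number of parts and their proportions are fixed, that $n_1/k_1$ is sufficiently large, and that $k_1\ge\sum_{i\ge2}\ell_i$. Let $\Gamma=\prod_i(n_i/\ell_i)^{\ell_i}$. Then the factor $(1+\epsilon)\Gamma$ is achievable in polynomial time, while $e^{-\epsilon d}\,\Gamma$ is NP-hard.
\end{abstract}

\tableofcontents

\section{Introduction}

We study determinant maximization under a partition matroid. The input consists of vectors $\bv_j\in\R^d$, divided into parts $J_1,\dots,J_r$, and capacities $k_1,\dots,k_r$ adding up to $d$. A solution is a set $B$ with $k_i$ elements in each $J_i$, and its value is $\det(\sum_{j\in B}\bv_j\bv_j^T)$. We write $n_i=|J_i|$ and $\ell_i=n_i-k_i$, and we denote the optimal value by $\OPT$.

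For a single part, Nikolov \cite{Nik15} gave an $e^{d+o(d)}$-approximation. For several parts, Nikolov and Singh \cite{NS16} showed how to estimate $\OPT$ within $e^d$ by a saddle-point relaxation. Finding a solution within $e^{O(d)}$ remained open until the work of Sun and Vondr\'ak \cite{SV26} and, independently, Bansal and Xu \cite{BX26}. Guarantees of this form are now known for all matroids \cite{BLSX26,Mat26}. On the negative side, a factor of $c^d$ is NP-hard for some $c>1$ \cite{Kou06,CM13,DEFM15}.

These bounds treat all matroids of rank $d$ alike, although the rank can be much larger than the number of decisions to be made. Consider updating a large experimental design by retiring $k$ of its points and adding $k$ new ones. This is a partition matroid with two parts, one of them nearly full. A natural measure of its size is the \emph{diameter}
\[
 s=\max_{B,B'}|B\setminus B'|=\sum_{i=1}^r\min(k_i,\ell_i).
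\]
If $k_i\le\ell_i$ for all $i$, then $s=d$ and \cite{SV26} gives a factor of $e^{O(s)}$. If $k_i\ge\ell_i$ for all $i$, we again get $e^{O(s)}$, because passing to the dual vector configuration exchanges $k_i$ and $\ell_i$. One could therefore hope that the diameter can always replace the rank. We show that it cannot, and we determine what is lost when the two kinds of parts meet.

A special case has been studied separately. Let $J_1$ be the columns of a matrix $A$ with $d$ rows, with capacity $k$, and let $J_2$ be the standard basis, with capacity $d-k$. Then $\OPT$ is the largest squared $k\times k$ minor of $A$. Anari and Vuong \cite{AV20} gave a $k^{O(k)}$-approximation for this problem. Anstreicher et al.\ \cite{AFLLP26} developed convex relaxations and another approximation algorithm, and observed that the $c^k$ hardness carries over.

\subsection{Our results}

Our first result identifies the best factor in terms of the rank and the diameter, up to $e^{O(s)}$.

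\begin{theorem}\label{thm:diameter}
\leavevmode
\begin{enumerate}
\item[(a)] For every rational $\mu\ge1$, it is NP-hard to approximate $\OPT$ within $(5d/s)^{s/2}$ on instances with two parts and $d/s=\mu$.
\item[(b)] There are an absolute constant $C$ and a randomized polynomial-time algorithm which, for every partition matroid of rank $d$ and diameter $s\ge1$, finds with high probability a solution of value at least $(Cd/s)^{-s/2}\,\OPT$.
\end{enumerate}
\end{theorem}

The factor in (b) is always $e^{O(d)}$, and it is $e^{o(d)}$ whenever $s=o(d)$. Part (a) comes from a more precise lower bound, expressed through the quantity
\[
 \Gamma=\prod_{i=1}^r\Big(\frac{n_i}{\ell_i}\Big)^{\ell_i}.
\]

\begin{theorem}\label{thm:exact}
Fix $r\ge2$ and $\epsilon>0$.
\begin{enumerate}
\item[(a)] Fix positive integers $\hat k_1,\dots,\hat k_r$ and $\hat\ell_2,\dots,\hat\ell_r$ with $\hat k_1\ge\sum_{i\ge2}\hat\ell_i$, and let $\hat\ell_1$ be a sufficiently large integer. It is NP-hard to approximate $\OPT$ within $e^{-\epsilon d}\,\Gamma$ on instances where $(k_i,\ell_i)_{i\le r}$ is proportional to $(\hat k_i,\hat\ell_i)_{i\le r}$.
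\item[(b)] For every instance with $r$ parts, a solution of value at least $\OPT/((1+\epsilon)\Gamma)$ can be found in deterministic polynomial time.
\end{enumerate}
\end{theorem}

For the largest squared $k\times k$ minor of a matrix with $d$ rows, the proof gives the threshold $(ed/k)^k$, up to $e^{\epsilon k}$, at every fixed ratio $d/k$.

Some condition on the proportions is needed in Theorem~\ref{thm:exact}(a). For two parts with $k_1\ll\ell_2\ll d$, the factor $\Gamma$ is roughly $(d/s)^s$, and Theorem~\ref{thm:diameter}(b) beats it. We do not determine the exact threshold for all proportions.

All our reductions are deterministic. They extend to matroids of rank $m<d$ by appending zero coordinates, and to $m>d$ by appending forced zero vectors; $d$ should then be read as $\min(m,d)$. Our algorithms are for $m=d$.

\subsection{Our techniques}

The lower bounds are reductions from Label Cover. In a satisfiable instance, some $k\times k$ submatrix is orthogonal. In an unsatisfiable one, no $k\times k$ minor is much larger than it would be for random unit columns. With only two parts, the matroid cannot force a solution to label all the vertices. We let linear independence do this instead: the columns belonging to one vertex span a space of low dimension, however many labels the vertex has.

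Theorem~\ref{thm:exact}(b) is a short combination of known tools. Theorem~\ref{thm:diameter}(b) requires a better upper bound on $\OPT$. We obtain it from a version of Hadamard's inequality that uses the chosen and the omitted vectors simultaneously.

\subsection{AI usage statement}

This paper, including its proofs, was produced by an AI system. The proofs have not been independently checked.

\section{Preliminaries}

Inputs are rational, logarithms are natural, and $n=\sum_i n_i$. We write $A_{S,T}$ for the submatrix with rows $S$ and columns $T$, and $A_T$ when all rows are kept. For a $d$-set $B$, let $c_B=\det(\sum_{j\in B}\bv_j\bv_j^T)$. We use the notation $w^B=\prod_{j\in B}w_j$ and $w^q=\prod_jw_j^{q_j}$, with $0^0=1$. By Cauchy--Binet,
\[
 g(w):=\det\Big(\sum_jw_j\bv_j\bv_j^T\Big)=\sum_{|B|=d}c_Bw^B.
\]
The polynomial $g$ and the elementary symmetric polynomials $\mathrm{sym}_k$ are real stable, and they are log-concave on the positive orthant. The base polytope is
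\[
 P=\Big\{q\in[0,1]^n:\ \sum_{j\in J_i}q_j=k_i\ \text{ for all } i\Big\}.
\]
In the algorithms we assume that $\OPT>0$ and $k_i,\ell_i\ge1$. A part with $k_i=0$ can be deleted, and a part with $\ell_i=0$ can be projected out.

\paragraph{Label Cover.}
An instance is a bipartite multigraph $(U,V,E)$ without isolated vertices, with a map $\pi_\alpha:\Sigma\to[R]$ for each edge $\alpha$. Labels $a_u\in\Sigma$ and $b_v\in[R]$ satisfy $\alpha=(u,v)$ if $\pi_\alpha(a_u)=b_v$. The value of the instance is the largest fraction of edges that can be satisfied. For every $\eta>0$, it is NP-hard to distinguish value $1$ from value at most $\eta$, on biregular instances whose degrees and alphabets depend only on $\eta$ \cite{ALMSS98,Raz98,Fei98}. We write $\E_v$ for the average over $v\in V$ weighted by degree.

\section{High-level overview}

\subsection{Prior techniques}

\paragraph{The saddle-point relaxation.}
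The relaxation of \cite{NS16} can be written as
\begin{equation}\label{eq:saddle}
 \cR=\max_{x\in P}\cR(x),\qquad
 \cR(x)=\inf_{z>0}\frac{\det\big(\sum_iz_i\sum_{j\in J_i}x_j\bv_j\bv_j^T\big)}{\prod_iz_i^{k_i}}.
\end{equation}
It satisfies $\cR\ge\OPT$ and can be solved within a factor of $1+\epsilon$ in polynomial time. For $k\times k$ minors, it corresponds to the row linx bound of \cite{AFLLP26}. Theorem~\ref{thm:exact} shows that, for the proportions it covers, no polynomial-time bound has a better worst-case exponent unless $\mathrm{P}=\mathrm{NP}$.

\paragraph{Fortification.}
A Label Cover instance of small value may contain small subinstances of large value. Moshkovitz \cite{Mos14} removes them by replacing vertices with tuples of vertices; see also \cite{BSVV15}. However, this enlarges the alphabet. Under a cardinality constraint, a solution can then spend its entire budget on many labels of an even smaller set of vertices.

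\subsection{Intuition behind the new approach}

Let $\lambda=d/k$. If $A$ has independent Gaussian entries of variance $1/d$, a squared $k\times k$ minor has expectation $k!/d^k$, which is about $(e\lambda)^{-k}$. This is the value we aim for in the unsatisfiable case.

We construct $A$ as a product $QY$. The rows of $Y$ record only \emph{right} labels, of which there are $R$. Consequently, a nonsingular submatrix can use at most $R$ times the intended number of columns at any left vertex. We fortify only the left side. This enlarges $\Sigma$ but leaves $R$ unchanged, so the fortification can be as strong as we like compared with $R$. (Linear independence is used in a related spirit, for lattice problems, in \cite{HS26}.)

The matrix $Q$ gives each right label a set of rows of density $1/\lambda$, as in Feige's partition systems \cite{Fei98}, and a random orthonormal basis on those rows. When the labels disagree, no set of $k$ rows captures much more than a $1/\lambda$ fraction of the squared length of the columns. This accounts for $\lambda^{-k}$. The independence of the bases accounts for $e^{-k}$.

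\section{Reduction and analysis for $k\times k$ minors}

Call $f:U\times\Sigma\to\R_{\ge0}$ \emph{admissible} if $\sum_{u,a}f(u,a)=|U|$ and $\sum_af(u,a)\le R$ for every $u$. Define
\begin{equation}\label{eq:F}
 F(v,b)=\frac1{\deg v}\sum_{\alpha=(u,v)\in E}\ \sum_{a:\,\pi_\alpha(a)=b}f(u,a).
\end{equation}
We start from the following form of Label Cover, which is derived in Appendix~\ref{app:fortify}.

\begin{lemma}\label{lem:LC}
For every $\eta>0$, it is NP-hard to distinguish the following two cases, on instances with constant alphabets and bounded degrees in which every left degree equals the same power of four, $\Delta$.
\begin{itemize}
\item YES: the instance has value $1$.
\item NO: every admissible $f$ satisfies $\E_v\big|\sum_bF(v,b)-1\big|\le\eta$ and $\E_v\max_bF(v,b)\le\eta$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:minor}
Fix $\epsilon\in(0,1)$ and $\lambda=\lambda_1/\lambda_2\ge1$, where $\lambda_1,\lambda_2$ are positive integers. Let $\eta$ be sufficiently small, and then let $h$ be a sufficiently large constant multiple of $\lambda_2\lambda_1^R$. Given an instance from Lemma~\ref{lem:LC}, put $k=h|E|$. In deterministic polynomial time we can construct a rational $\lambda k\times|\Sigma|k$ matrix $A$ such that
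\begin{itemize}
\item in the YES case, $\det(A_{S,T})^2=1$ for some $S,T$ of size $k$;
\item in the NO case, $\det(A_{S,T})^2\le e^{6\epsilon k}(e\lambda)^{-k}$ for all $S,T$ of size $k$.
\end{itemize}
\end{theorem}

We set $A=QY$, with the two factors defined as follows. Number the edges at every vertex.

\paragraph{The matrix $Y$.}
Let $H$ be a $\Delta\times\Delta$ orthogonal matrix with entries $\pm\Delta^{-1/2}$. At each left vertex, identify the rows of $H$ with the incident edges. The rows of $Y$ are the triples $(\alpha,y,b)\in E\times[h]\times[R]$. Its columns are the tuples $(u,y,c,a)\in U\times[h]\times[\Delta]\times\Sigma$. Column $(u,y,c,a)$ is
\[
 \sum_{\alpha\ni u}H_{\alpha,c}\ \be_{(\alpha,y,\pi_\alpha(a))}.
\]

\paragraph{The matrix $Q$.}
Let $N_v=h\deg v$, so that $\sum_vN_v=k$. Each $v\in V$ has its own set $I_v$ of $\lambda N_v$ rows, a copy of $[\lambda_1]^R\times[\lambda N_v/\lambda_1^R]$. Let $I_{v,b}\subseteq I_v$ consist of the rows whose $b$-th coordinate is at most $\lambda_2$. These sets have size $N_v$, and they are independent events under the uniform distribution on $I_v$.

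The columns of $Q$ are indexed by the rows of $Y$. We say that $(\alpha,y,b)$ has \emph{type} $(v,b)$ if $v$ is the right endpoint of $\alpha$. The $N_v$ columns of type $(v,b)$ vanish outside $I_{v,b}$, and on $I_{v,b}$ they form an orthogonal matrix $Q_{v,b}$, to be chosen later.

\medskip
The YES case does not depend on this choice.

\begin{lemma}\label{lem:yes}
If the instance has value $1$, some $k\times k$ submatrix of $A$ is orthogonal.
\end{lemma}

\begin{proof}
Given satisfying labels, let $S=\bigcup_vI_{v,b_v}$, and let $T$ consist of all columns $(u,y,c,a_u)$. The matrix $Y_T$ is supported on the set $Z$ of rows of the types $(v,b_v)$. Hence $A_{S,T}=Q_{S,Z}Y_{Z,T}$. Up to reordering, the first factor is block diagonal with blocks $Q_{v,b_v}$, and the second is block diagonal with blocks $H$.
\end{proof}

\subsection{Analysis of the random construction}

For now, let the matrices $Q_{v,b}$ be independent and Haar distributed. Set $\delta=(\epsilon/(6\lambda))^2$. We require of $\eta$ and $h$ that
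\begin{equation}\label{eq:params}
 4\lambda^2\eta/\delta^2\le\epsilon/3,\qquad
 2R\log(N+1)\le\epsilon N/3\quad\text{for all }N\ge h.
\end{equation}

\begin{lemma}\label{lem:moment}
In the NO case, let $T$ be a set of $k$ linearly independent columns of $Y$. For every $T'\subseteq T$ and every set of rows $S'$ with $|S'|=|T'|=j$,
\[
 \E\det(A_{S',T'})^2\le e^{\epsilon k}(e\lambda)^{-j}.
\]
\end{lemma}

The proof rests on an estimate for a single right vertex, which we prove in the next subsection.

\begin{lemma}\label{lem:local}
Fix $v$ and write $N=N_v$. Let $Z$ consist of $p_bN$ columns of type $(v,b)$ for each $b$. Put $p=\sum_bp_b$, and let $S\subseteq I_v$ have size $|Z|=pN$. Define $w_b=p$ if $p_b\le\delta$, and $w_b=ep/\delta$ otherwise. Then
\[
 \E\det(Q_{S,Z})^2\le(N+1)^R\,e^{\epsilon N/3}\,(e\lambda)^{-|Z|}\prod_bw_b^{p_bN}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
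Let $f(u,a)$ be the number of columns $(u,\cdot,\cdot,a)$ in $T$, divided by $h\Delta$. The columns of $Y$ belonging to $u$ are supported on $h\Delta R$ rows, so $T$ contains at most $h\Delta R$ of them. Also $|T|=h\Delta|U|$. Thus $f$ is admissible. Every nonzero entry of $Y$ has square $1/\Delta$, so the rows of $Y_T$ of type $(v,b)$ have total squared length $N_vF(v,b)$.

Expand $\det A_{S',T'}$ by Cauchy--Binet. Negating one column of $Q$ preserves its distribution, so the cross terms in the square have mean zero:
\begin{equation}\label{eq:CB}
 \E\det(A_{S',T'})^2=\sum_{|Z|=j}\E\big[\det(Q_{S',Z})^2\big]\det(Y_{Z,T'})^2.
\end{equation}
Group the sets $Z$ by their \emph{profile}, the list of the numbers $p_{v,b}N_v$ of elements of each type. By \eqref{eq:params}, there are at most $\prod_v(N_v+1)^R\le e^{\epsilon k/6}$ profiles. Put $p_v=\sum_bp_{v,b}$. Since $Q$ is block diagonal over $V$, a profile contributes only if $p_vN_v=|S'\cap I_v|$ for all $v$. In particular, $p_v\le\lambda$.

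Fix such a profile. Let $W$ be the diagonal matrix that gives each index of type $(v,b)$ the weight $w_{v,b}$ from Lemma~\ref{lem:local}. We apply that lemma at every $v$, and then Cauchy--Binet. The profile contributes to \eqref{eq:CB} at most
\[
 e^{\epsilon k/6}e^{\epsilon k/3}(e\lambda)^{-j}\sum_{|Z|=j}\det(W_{Z,Z})\det(Y_{Z,T'})^2
 =e^{\epsilon k/2}(e\lambda)^{-j}\det(Y_{T'}^TWY_{T'}).
\]
At each $v$, at most $\lambda/\delta$ labels have $p_{v,b}>\delta$, and their weights are at most $e\lambda/\delta$. Using the NO condition and $k\,\E_vp_v=j$, we obtain
\begin{align*}
 \tr(Y_{T'}^TWY_{T'})
 &\le k\,\E_v\sum_bw_{v,b}F(v,b)
 \le k\,\E_v\Big[p_v\sum_bF(v,b)+\frac{e\lambda^2}{\delta^2}\max_bF(v,b)\Big]\\
 &\le j+k\eta\Big(\lambda+\frac{e\lambda^2}{\delta^2}\Big)\le j+\frac{\epsilon k}3.
\end{align*}
Applying $x\le e^{x-1}$ to the $j$ eigenvalues gives $\det(Y_{T'}^TWY_{T'})\le e^{\epsilon k/3}$. Summing over the profiles proves the lemma.
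\end{proof}

\subsection{The contribution of one right vertex}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We may assume $p>0$. Let $Z_b$ be the columns of $Z$ of type $(v,b)$, and let $j_b=p_bN$. The Laplace expansion gives
\[
 \det Q_{S,Z}=\sum_{(S_b)}\pm\prod_b\det(Q_{v,b})_{S_b,Z_b},
\]
where the sum is over partitions of $S$ into sets $S_b\subseteq I_{v,b}$ of sizes $j_b$. Let $M$ be the number of such partitions.

Distinct terms are uncorrelated, as one sees by negating a row of a single $Q_{v,b}$. For a fixed set of $j_b$ columns of an orthogonal matrix, the squared maximal minors add up to $1$. Under the Haar measure, they are identically distributed. Therefore
\begin{equation}\label{eq:count}
 \E\det(Q_{S,Z})^2=M\Big/\prod_b\binom N{j_b}.
\end{equation}

\paragraph{Counting the partitions.}
Let $\theta_b=\min(p_b,\delta)$, and for $i\in I_v$ let $X(i)=\sum_{b:\,i\in I_{v,b}}\theta_b$. Expanding the product shows that $M\prod_b\theta_b^{j_b}\le\prod_{i\in S}X(i)$.

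For uniform $i\in I_v$, the mean of $X$ is at most $p/\lambda$. By independence, its variance is at most $\sum_b\theta_b^2/\lambda\le\delta p/\lambda$. The set $S$ has density $p/\lambda$, so by Cauchy--Schwarz the average of $X$ over $S$ is at most $p/\lambda+\sqrt\delta$. The AM--GM inequality now yields
\begin{equation}\label{eq:M}
 M\prod_b\theta_b^{j_b}\le\big(p/\lambda+\sqrt\delta\big)^{pN}\le(p/\lambda)^{|Z|}e^{\lambda\sqrt\delta N}.
\end{equation}

\paragraph{The binomial coefficients.}
We have $\binom N{j_b}p_b^{j_b}(1-p_b)^{N-j_b}\ge1/(N+1)$ and $(1-p_b)^{N-j_b}\le e^{-(1-p_b)j_b}$. Hence, for $j_b>0$,
\[
 \frac1{\theta_b^{j_b}\binom N{j_b}}\le(N+1)\,e^{-j_b}\Big(\frac{e^{p_b}p_b}{\theta_b}\Big)^{j_b}.
\]
The last ratio is at most $e^\delta$ if $p_b\le\delta$, and at most $e/\delta$ otherwise. In both cases it is at most $e^\delta w_b/p$. Multiply these bounds over $b$ and combine them with \eqref{eq:count} and \eqref{eq:M}. The lemma follows because $\delta|Z|+\lambda\sqrt\delta N\le2\lambda\sqrt\delta N=\epsilon N/3$.
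\end{proof}

\subsection{Removing the randomness}

Markov's inequality is too weak for a union bound over all submatrices. We pass to a regularized determinant, which is both concentrated and approximately local. Let $\tau=\epsilon(e\lambda)^{-1/2}$, and for $|S|=|T|=k$ define
\[
 \Phi_{S,T}(Q)=\log\det\big(A_{S,T}A_{S,T}^T+\tau^2I\big).
\]

\begin{lemma}\label{lem:derand}
If the constant $h$ is sufficiently large, we can find rational orthogonal matrices $Q^*_{v,b}$ in deterministic polynomial time such that $\Phi_{S,T}(Q^*)\le\E\,\Phi_{S,T}(Q)+3\epsilon k$ for all $S,T$ of size $k$.
\end{lemma}

\begin{proof}
Implicit constants in this proof depend on $\epsilon$, $\lambda$, the alphabets and the degree bound, but not on $h$ or on the instance.

The matrix $QQ^T$ is diagonal with entries at most $R$. The columns of $Y$ with a given label $a$ are orthonormal. Hence $\|A\|^2\le R|\Sigma|$. Choose a polynomial $\xi$ that is within $\epsilon$ of $\log(x+\tau^2)$ on $[0,R|\Sigma|]$, and let $t=O(1)$ be a positive upper bound on its degree. Writing $\Pi$ for coordinate projections, we have
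\begin{equation}\label{eq:localize}
 \Big|\Phi_{S,T}-\sum_v\varphi_v\Big|\le\epsilon k,\qquad
 \varphi_v:=\tr\big[\Pi_{S\cap I_v}\,\xi(\Pi_SA\Pi_TA^T\Pi_S)\big].
\end{equation}
A row at $v$ and a column at $u$ meet in a nonzero entry of $A$ only if $u$ and $v$ are adjacent. So $\varphi_v$ is determined by data in the ball of radius $2t$ around $v$: the numbered edges and their maps, the matrices $Q_{v',b}$, and the restrictions of $S$ and $T$. There are $2^{O(h)}$ possible restrictions.

Color $V$ greedily with $O(1)$ colors, so that distinct vertices within distance $4t$ get different colors and the color determines the degree. Sample $R$ independent Haar matrices for each color, and use them at all vertices of that color. This does not change the distribution of any single $\varphi_v$.

The function $\varphi_v$ is a fixed linear combination of traces of products of $O(1)$ matrices, each of size $O(h)$ and norm $O(1)$. It is therefore $O(\sqrt h)$-Lipschitz in the Haar matrices, with respect to the Frobenius norm. We use the following concentration inequality \cite[Theorem~5.17]{Mec19}: on a product of groups $SO(N)$ with all $N\ge h$, an $L$-Lipschitz function exceeds its mean by $x$ with probability at most $\exp(-\Omega(hx^2/L^2))$.

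We apply it after conditioning on the $O(1)$ determinant signs. This conditioning shifts the mean by only $O(\sqrt h)$, since a sign can be changed by negating one column. Thus
\[
 \Pr\big[\varphi_v\ge\E\varphi_v+\epsilon h\big]\le e^{-\Omega(h^2)}.
\]

Over all instances, there are only $O(1)$ colored balls up to isomorphism. For large $h$, a union bound gives one table of matrices, indexed by color and label, for which $\varphi_v<\E\varphi_v+\epsilon h$ for every colored ball and every restriction. These are finitely many strict inequalities, and rational matrices are dense in the orthogonal group. Hence the table can be taken rational. It has constant size and is independent of the instance, so we build it into the reduction.

Finally, sum over $v$, note that $h|V|\le k$, and apply \eqref{eq:localize} twice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minor}]
We output $Q^*Y$. Lemma~\ref{lem:yes} handles the YES case. In the NO case, fix $S$ and $T$. If the columns of $Y_T$ are dependent, the minor is zero. Otherwise, we expand the regularized determinant into squared minors and apply Lemma~\ref{lem:moment}:
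\[
 \E\,e^{\Phi_{S,T}(Q)}\le e^{\epsilon k}\sum_{j=0}^k\binom kj^2\tau^{2(k-j)}(e\lambda)^{-j}
 \le e^{\epsilon k}\big(\tau+(e\lambda)^{-1/2}\big)^{2k}\le e^{3\epsilon k}(e\lambda)^{-k}.
\]
By Jensen's inequality and Lemma~\ref{lem:derand}, the squared minor of $Q^*Y$ is at most
\[
 e^{\Phi_{S,T}(Q^*)}\le e^{6\epsilon k}(e\lambda)^{-k}.\qedhere
\]
\end{proof}

\section{Reduction from minors to partition matroids}

\begin{proof}[Proof of Theorem~\ref{thm:diameter}(a)]
Apply Theorem~\ref{thm:minor} with $\lambda=2\mu$, so that $d=2\mu k$. Let $J_1$ be the columns of $A$, with capacity $k$. Let $J_2$ be the standard basis, with capacity $d-k$. Choosing the columns $T$ and omitting the basis vectors $S$ gives the value $\det(A_{S,T})^2$. Both parts have at least $2k$ elements, so $s=2k$. The gap is $(2e^{1-6\epsilon}d/s)^{s/2}$, and $2e^{1-6\epsilon}>5$ for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
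We may assume $\epsilon<1$. We apply Theorem~\ref{thm:minor} several times to the same Label Cover instance, with $\epsilon/6$ in place of $\epsilon$. Take $\eta$ small enough, and $h$ large and divisible enough, for all these applications. Put $(k_i,\ell_i)=h|E|(\hat k_i,\hat\ell_i)$.

For $i\ge2$, construct $A_i$ with $\lambda=n_i/\ell_i$ and with $\hat\ell_ih$ in place of $h$. It has $n_i$ rows, and the theorem concerns its minors of order $\ell_i$. If $k'=k_1-\sum_{i\ge2}\ell_i$ is positive, construct in the same way a matrix $A_1$ with $\lambda=1$ and $k'$ rows.

Let $J_1$ be the $|\Sigma|k_1$ columns of the direct sum of the $A_i$, padded with zero vectors to size $n_1$. This is possible when $\hat\ell_1$ is large. For $i\ge2$, let $J_i$ be the standard basis vectors of block $i$.

A solution of nonzero value takes exactly $\ell_i$ columns of $A_i$ for $i\ge2$, and $k'$ columns of $A_1$. Its value is the product of the corresponding squared minors. Hence $\OPT\ge1$ in the YES case. In the NO case,
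\[
 \OPT\le e^{\epsilon k_1}e^{-k_1}\prod_{i\ge2}(n_i/\ell_i)^{-\ell_i}<e^{\epsilon d}/\Gamma,
\]
because $(n_1/\ell_1)^{\ell_1}\le e^{k_1}$ and $k_1<d$.
\end{proof}

\section{Algorithm and analysis for a fixed number of parts}

We use the bounded-degree form of Gurvits' capacity inequality.

\begin{proposition}[\cite{Gur15}; see also \cite{BLP23}]\label{prop:cap}
Let $p$ be a homogeneous real stable polynomial of degree $\sum_ik_i$, with nonnegative coefficients and degree at most $n_i=k_i+\ell_i$ in $z_i$. Its coefficient of $\prod_iz_i^{k_i}$ is at least
\[
 \prod_i\binom{n_i}{k_i}\frac{k_i^{k_i}\ell_i^{\ell_i}}{n_i^{n_i}}\ \cdot\ \inf_{z>0}\frac{p(z)}{\prod_iz_i^{k_i}}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Compute $x\in P$ with $\cR(x)\ge\OPT/(1+\epsilon)$, and let $p(z)$ be the determinant in \eqref{eq:saddle}. Its coefficient of $\prod_iz_i^{k_i}$ is $\sum_Bx^Bc_B$, where $B$ ranges over the solutions. By Maclaurin's inequality,
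\[
 \sum_Bx^B=\prod_i\mathrm{sym}_{k_i}(x_j:j\in J_i)\le\prod_i\binom{n_i}{k_i}\Big(\frac{k_i}{n_i}\Big)^{k_i}.
\]
Together with Proposition~\ref{prop:cap}, this shows that a solution drawn with probability proportional to $x^B$ has expected value at least $\cR(x)/\Gamma$.

For fixed $r$, the conditional expectations can be computed exactly by interpolation, as in \cite{CDKSV17}. To exclude an element $j$, set $x_j=0$. To force a set $B_0$, multiply its terms by one new variable and extract the coefficient of degree $|B_0|$. Deciding the elements one at a time gives the required solution.
\end{proof}

\section{Algorithm and analysis for any number of parts}

We now prove Theorem~\ref{thm:diameter}(b). First add $2^{-\mathrm{poly}}$ times a Vandermonde matrix to the matrix of input vectors. Each $d\times d$ minor is a nonzero polynomial in the perturbation parameter, with coefficients of polynomial bit length. So this makes all minors nonzero, while changing each $c_B$ negligibly compared with $e^{-O(d)}\OPT$. We may therefore assume that $|\log c_B|\le L$ for all $d$-sets $B$, where $L\ge n$ is polynomial in the input size.

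For $q\in P$, define
\[
 \cE(q)=\inf_{w>0}\log\frac{g(w)}{w^q},\qquad
 \beta(q)=\cE(q)+\sum_j\big[q_j\log q_j+(1-q_j)\log(1-q_j)\big].
\]
We have $-L\le\cE(q)\le2L$. We will show that any interior $q$ can be rounded to a solution of value $e^{\beta(q)-O(s)}$. To find a good $q$, we use a different potential. Put
\[
 \rho=\frac sd,\qquad \omega(t)=\frac12\log\frac{t+\rho}{1+\rho},\qquad
 \Psi(q)=\cE(q)+\sum_j\Big[q_j\log q_j-\int_0^{q_j}\big(\omega(t)+\omega(1-t)\big)\,dt\Big].
\]
We stay away from the boundary by working in $P'=(1-\frac1{2L})P+\frac1{2L}\bar q$, where $\bar q_j=k_i/n_i$ for $j\in J_i$. Let $\zeta$ be a sufficiently small inverse polynomial.

\begin{algorithm}[H]
\caption{Determinant maximization for a partition matroid of diameter $s$}
\label{alg:main}
\begin{algorithmic}[1]
\State $q\gets\bar q$
\Repeat
\State $q^0\gets q$
\State $q\gets$ a maximizer of $\Psi(q)-n\|q-q^0\|^2$ over $P'$, up to additive error $\zeta$
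\Until $\|q-q^0\|\le1/(4n^2)$
\State \Return the solution obtained from $q$ by Lemma~\ref{lem:round}
\end{algorithmic}
\end{algorithm}

Call $q\in P'$ \emph{nearly stationary} if $\langle\nabla\Psi(q),q'-q\rangle\le1$ for all $q'\in P'$.

\begin{lemma}\label{lem:stationary}
The loop runs in polynomial time. Its final point satisfies $\beta(q)\ge\beta(q^*)-1$ for some nearly stationary $q^*$.
\end{lemma}

\begin{proof}
The function $\cE(q)+\sum_jq_j\log q_j$ equals $\inf_{w>0}\log\big(g(q_1w_1,\dots,q_nw_n)/w^q\big)$. It is an infimum of concave functions of $q$, and hence concave (see \cite[Lemma~2.1]{BLSX26}). The integral terms have second derivatives of absolute value at most $1/(2\rho)\le n$. So the objective in Step~4 is $n$-strongly concave.

On $P'$, all coordinates are at least $1/(2Ln)$ away from $0$ and $1$. Therefore $\cE$ can be evaluated to any required accuracy by convex minimization \cite{SiV14}, and Step~4 can be carried out by the ellipsoid method. Every iteration except the last increases $\Psi$ by at least $1/(16n^3)-\zeta$, and $|\Psi|$ is polynomially bounded. This bounds the running time.

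Let $q^*$ be the exact maximizer in the last iteration. Strong concavity gives $\|q^*-q\|\le\sqrt{2\zeta}$, and hence $\|q^*-q^0\|\le1/(2n^2)$. The optimality of $q^*$ implies
\[
 \langle\nabla\Psi(q^*),q'-q^*\rangle\le2n\|q^*-q^0\|\sqrt n\le1.
\]
Finally, the objective in Step~4 differs from $\beta$ by a function which is $\frac12$-H\"older with a polynomial constant. For small $\zeta$, this gives $\beta(q)\ge\beta(q^*)-1$.
\end{proof}

\subsection{A two-sided Hadamard inequality}

The potential $\Psi$ need not be concave. Nevertheless, every nearly stationary point bounds the global optimum. The reason is the following inequality.

\begin{lemma}\label{lem:hadamard}
Let $K$ be an $n\times n$ orthogonal projection of rank $d$, with diagonal $q$. For every $d$-set $B$ with $\det K_{B,B}>0$,
\[
 \log\det K_{B,B}\le\sum_{j\in B}\big(\log q_j-\omega(q_j)\big)+\sum_{j\notin B}\omega(1-q_j).
\]
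\end{lemma}

\begin{proof}
Write $K=X^TX$, where $XX^T=I_d$, and let $\bar B$ be the complement of $B$. The matrix $K_{B,B}=X_B^TX_B$ has the same spectrum as $X_BX_B^T=I-X_{\bar B}X_{\bar B}^T$. Apart from eigenvalues equal to $1$, this is also the spectrum of $I-K_{\bar B,\bar B}$. Since $\omega(1)=0$,
\[
 \log\det K_{B,B}=\tr\,(\log-\omega)(K_{B,B})+\tr\,\omega(I-K_{\bar B,\bar B}).
\]
Both $\omega$ and $\log-\omega$ are concave. For a concave function $\phi$ and a symmetric matrix $M$, Jensen's inequality gives $\tr\phi(M)\le\sum_j\phi(M_{jj})$.
\end{proof}

With $\omega=0$, this would be Hadamard's inequality for the chosen vectors. With $\omega=\log$, it would be Hadamard's inequality for the omitted vectors in the dual configuration. Our choice averages the two at scales above $\rho$, and uses the first at scales below $\rho$. This keeps $n$ out of the final bound.

\begin{lemma}\label{lem:certificate}
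If $q$ is nearly stationary, then $\log\OPT\le\beta(q)+\frac s2\log\frac{2d}s+3s+2$.
\end{lemma}

\begin{proof}
All $c_B$ are positive and $q\in(0,1)^n$. Hence the infimum defining $\cE(q)$ is attained at some $w$, unique up to scaling, and $\nabla\cE(q)=-\log w$ along $P$. Let $K$ be the projection onto the row space of the matrix with columns $\sqrt{w_j}\,\bv_j$. The optimality of $w$ says that $K_{jj}=q_j$. Moreover, $\det K_{B,B}=c_Bw^B/g(w)$.

Put $\gamma_j=\log q_j-\omega(q_j)-\omega(1-q_j)$, and consider the affine function
\[
 \Lambda(x)=\log g(w)+\langle\gamma-\log w,\,x\rangle+\sum_j\omega(1-q_j).
\]
Along $P$, its gradient is $\nabla\Psi(q)$. Lemma~\ref{lem:hadamard} states precisely that $\Lambda(\one_B)\ge\log c_B$. In particular, $\Lambda(\bar q)\ge-L$. Let $B^*$ be an optimal solution and $q'=(1-\frac1{2L})\one_{B^*}+\frac1{2L}\bar q$. Then
\[
 \log\OPT-1\le\Lambda(q')\le\Lambda(q)+1=\beta(q)+\sum_jG(q_j)+1,
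\]
where, writing $\bar t=1-t$,
\[
 G(t)=-\bar t\log\bar t-t\,\omega(t)+\bar t\,\omega(\bar t).
\]

For $t\le1/2$, we use $-\bar t\log\bar t\le t$, $\omega(\bar t)\le0$ and $-\omega(t)\le\frac12\log(2/\rho)$. This gives $G(t)\le t\big(1+\frac12\log(2/\rho)\big)$.

For $t>1/2$, we use $-t\,\omega(t)\le-\frac t2\log t\le\bar t/2$, together with
\[
 \bar t\,\big(\omega(\bar t)-\log\bar t\big)\le\bar t\log(1+\rho/\bar t)-\frac{\bar t}2\log(\bar t+\rho)\le\rho+\frac{\bar t}2\log\frac1\rho.
\]
This gives $G(t)\le\bar t\big(1+\frac12\log(2/\rho)\big)+\rho$.

We have $\sum_j\min(q_j,1-q_j)\le s$, and fewer than $2d$ coordinates exceed $1/2$. Therefore
\[
 \sum_jG(q_j)\le s+\frac s2\log\frac2\rho+2d\rho=\frac s2\log\frac{2d}s+3s.\qedhere
\]
\end{proof}

\subsection{Analysis of the rounding procedure}

Like \cite{SV26}, we round a multilinear form one argument at a time. Here the form will have only $s$ arguments. We need two tools.

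\begin{proposition}[Anari and Oveis Gharan \cite{AO17}]\label{prop:AO}
Let $g=\sum_Bc_Bw^B$ and $g'=\sum_B\nu_Bz^B$ be multiaffine real stable polynomials with nonnegative coefficients. For every $q\in[0,1]^n$,
\[
 \sum_Bc_B\nu_B\ge q^q(1-q)^{1-q}\ \inf_{w>0}\frac{g(w)}{w^q}\ \inf_{z>0}\frac{g'(z)}{z^q}.
\]
\end{proposition}

\begin{lemma}\label{lem:gauss}
Let $f$ be an $s$-linear form that can be evaluated in polynomial time. Let $D=\E f(\be_{j_1},\dots,\be_{j_s})^2$, where the indices are independent with given distributions $x_1,\dots,x_s$. In polynomial time, with probability at least $1/2$, we can find indices with $f(\be_{j_1},\dots,\be_{j_s})^2\ge e^{-6s-3}D$.
\end{lemma}

Lemma~\ref{lem:gauss} is proved in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:round}
Given $q\in P'$, we can find in polynomial time, with probability at least $1/2$, a solution of value at least $e^{\beta(q)-7s-3}$.
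\end{lemma}

\begin{proof}
Call part $i$ \emph{low} if $k_i\le\ell_i$ and \emph{high} otherwise, and let $s_i=\min(k_i,\ell_i)$. We define a form with $s_i$ arguments in $\R^{J_i}$ for each $i$:
\[
 f=\det\begin{pmatrix}M_{\rm low}&M_{\rm high}\\0&M'\end{pmatrix}.
\]
An argument $y$ of a low part supplies the column $\sum_jy_j\bv_j$ of $M_{\rm low}$. The columns of $M_{\rm high}$ are all the vectors in the high parts. An argument of a high part, extended by zeros, supplies a row of $M'$. The whole matrix is square.

Suppose that all the arguments are standard basis vectors. If an index is repeated, then $f=0$. Otherwise $f^2=c_B$, where $B$ takes the indicated elements in the low parts and omits the indicated elements in the high parts.

For each argument of part $i$, draw $j\in J_i$ with probability $q_j/k_i$ if the part is low, and $(1-q_j)/\ell_i$ if it is high. Then $D=\sum_Bc_B\nu_B$, where
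\[
 \sum_B\nu_Bz^B=\prod_i\frac{s_i!}{s_i^{s_i}}\ \prod_{i\text{ low}}\mathrm{sym}_{k_i}(q_jz_j:j\in J_i)\ \prod_{i\text{ high}}z^{J_i}\,\mathrm{sym}_{\ell_i}\Big(\frac{1-q_j}{z_j}:j\in J_i\Big).
\]
Up to a constant, each factor is $\mathrm{sym}_{k_i}$ in positively rescaled variables, so this polynomial is stable.

Any vector $x$ with entries in $[0,1]$ and integer sum $k$ is a convex combination of indicators of $k$-sets. Log-concavity therefore gives $\mathrm{sym}_k((x_jz_j)_j)\ge z^x$. Applying this to each factor, and using $s_i!/s_i^{s_i}\ge e^{-s_i}$, we get $\sum_B\nu_Bz^B\ge e^{-s}z^q$. Proposition~\ref{prop:AO} yields $D\ge e^{\beta(q)-s}$, and Lemma~\ref{lem:gauss} finishes the proof.
\end{proof}

By Lemmas~\ref{lem:stationary}, \ref{lem:certificate} and~\ref{lem:round}, with probability at least $1/2$, Algorithm~\ref{alg:main} returns a solution of value at least $e^{-10s-6}(2d/s)^{-s/2}\,\OPT$. Repeating the last step and keeping the best solution proves Theorem~\ref{thm:diameter}(b).

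\begin{thebibliography}{99}\small
\bibitem{AO17} N. Anari and S. Oveis Gharan. A generalization of permanent inequalities and applications in counting and optimization. STOC 2017.
\bibitem{AV20} N. Anari and T.-D. Vuong. An extension of Pl\"ucker relations with applications to subdeterminant maximization. arXiv:2004.13018.
\bibitem{AFLLP26} K. Anstreicher, M. Fampa, J. Lee, Y. Li and G. Ponte. Maximizing absolute subdeterminants: reductions to maximum-entropy sampling and the linx bound. arXiv:2612.10952.
\bibitem{ALMSS98} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. J. ACM 45, 1998.
\bibitem{BLSX26} N. Bansal, W. Li, M. Singh and Y. Xu. Iterative rounding for determinant maximization and real stable polynomials. arXiv:2612.11506.
\bibitem{BX26} N. Bansal and Y. Xu. Efficient algorithms for subdeterminant maximization under partition matroids. arXiv:2609.18103.
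\bibitem{Bar99} A. Barvinok. Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor. Random Structures Algorithms 14, 1999.
\bibitem{BSVV15} A. Bhangale, R. Saptharishi, G. Varma and R. Venkat. On fortification of projection games. APPROX/RANDOM 2015.
\bibitem{BLP23} P. Br\"and\'en, J. Leake and I. Pak. Lower bounds for contingency tables via Lorentzian polynomials. Israel J. Math. 253, 2023.
\bibitem{CDKSV17} L. E. Celis, A. Deshpande, T. Kathuria, D. Straszak and N. K. Vishnoi. On the complexity of constrained determinantal point processes. arXiv:1608.00554.
\bibitem{CM13} A. \c{C}ivril and M. Magdon-Ismail. Exponential inapproximability of selecting a maximum volume sub-matrix. Algorithmica 65, 2013.
\bibitem{DEFM15} M. Di Summa, F. Eisenbrand, Y. Faenza and C. Moldenhauer. On largest volume simplices and sub-determinants. SODA 2015.
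\bibitem{Fei98} U. Feige. A threshold of $\ln n$ for approximating set cover. J. ACM 45, 1998.
\bibitem{Gur15} L. Gurvits. Boolean matrices with prescribed row/column sums and stable homogeneous polynomials: combinatorial and algorithmic applications. Inform. and Comput. 240, 2015.
\bibitem{HS26} I. M. Hair and A. Sahai. Deterministic hardness of approximation for SVP in all finite $\ell_p$ norms. arXiv:2604.01451.
\bibitem{HLW06} S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. Bull. AMS 43, 2006.
\bibitem{Kou06} I. Koutis. Parameterized complexity and improved inapproximability for computing the largest $j$-simplex in a $V$-polytope. Inform. Process. Lett. 100, 2006.
\bibitem{Mec19} E. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{Mos14} D. Moshkovitz. Parallel repetition from fortification. FOCS 2014.
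\bibitem{Nik15} A. Nikolov. Randomized rounding for the largest simplex problem. STOC 2015.
\bibitem{NS16} A. Nikolov and M. Singh. Maximizing determinants under partition constraints. STOC 2016.
\bibitem{SiV14} M. Singh and N. K. Vishnoi. Entropy, optimization and counting. STOC 2014.
\bibitem{SV26} Y. Sun and J. Vondr\'ak. Determinant maximization subject to a partition matroid constraint via stable distributions. arXiv:2609.17407.
\bibitem{Mat26} An $e^{2d}$-approximation algorithm for determinant maximization under matroid constraints. arXiv:2612.36209.
\end{thebibliography}

\appendix

\section{Fortifying the left side}\label{app:fortify}

\begin{proof}[Proof of Lemma~\ref{lem:LC}]
Start with a biregular instance of value $1$ or at most $\eta/4$, with left alphabet $\Sigma_0$. Repeat the edges at each left vertex cyclically until the left degree is a power of four. This at most doubles the value, and it preserves value $1$. Call the result the base instance.

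Take a $t$-regular multigraph on $U$ whose normalized adjacency matrix has all nontrivial eigenvalues at most $\eta/(2\sqrt R)$ in absolute value. We can take $t$ to be a constant power of four, by adding loops to an explicit expander and taking a power \cite{HLW06}.

The new instance has the same vertex sets and right alphabet, and $\Sigma=\Sigma_0^t$. A left vertex with expander neighbors $u_1,\dots,u_t$ receives a copy of each base edge $\alpha$ at each $u_i$. This copy maps $(a_1,\dots,a_t)$ to $\pi_\alpha(a_i)$. All degrees are multiplied by $t$, and value $1$ is preserved.

Suppose that the base value is at most $\eta/2$, and let $f$ be admissible for the new instance. For $u\in U$ and $a'\in\Sigma_0$, put
\[
 \tilde f(u,a')=\frac1t\sum_{(u',i):\ u\text{ is the $i$-th neighbor of }u'}\ \ \sum_{a:\,a_i=a'}f(u',a).
\]
Formula \eqref{eq:F} gives the same $F$ for $\tilde f$ in the base instance as for $f$ in the new one.

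The function $u\mapsto\sum_af(u,a)$ has mean $1$ and mean square at most $R$. Applying the normalized adjacency matrix to it gives $m(u)=\sum_{a'}\tilde f(u,a')$. The eigenvalue bound and Cauchy--Schwarz imply $\E_u|m(u)-1|\le\eta/2$.

Normalize each $\tilde f(u,\cdot)$ to a probability distribution, arbitrarily if $m(u)=0$. Let $F^0$ be the function obtained from these distributions by \eqref{eq:F}. Then $\sum_bF^0(v,b)=1$, and left regularity gives
\[
 \E_v\sum_b|F(v,b)-F^0(v,b)|\le\E_u|m(u)-1|\le\eta/2.
\]
Now label each $u$ from its distribution, and label each $v$ by a maximizer of $F^0(v,\cdot)$. The expected fraction of satisfied base edges is $\E_v\max_bF^0(v,b)$, so this quantity is at most $\eta/2$. Both inequalities of the NO case follow.
\end{proof}

\section{Rounding a multilinear form}\label{app:gauss}

The first half of the proof is the Gaussian counterpart of the logarithmic stable chaos inequality in \cite{SV26}, and goes back to Barvinok \cite{Bar99}. We describe the procedure with exact Gaussian samples; polynomially many bits suffice.

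\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Assume $D>0$. Let $y_i=(\sqrt{x_{ij}}\,X_{ij})_j$, where the $X_{ij}$ are independent standard Gaussians, and let $f_0=f(y_1,\dots,y_s)$. Then $\E f_0^2=D$.

\paragraph{The starting point.}
We claim that $\E\log f_0^2\ge\log D-\kappa s$, where $\kappa=-\E\log X_{11}^2<1.28$. This is trivial for $s=0$. For the inductive step, let $a_j=f(\be_j,y_2,\dots,y_s)$ and $D_j=\E a_j^2$. Given $y_2,\dots,y_s$, the variable $f_0$ is Gaussian with variance $\sum_jx_{1j}a_j^2$. By concavity of the logarithm,
\[
 \E\log f_0^2=\E\log\sum_jx_{1j}a_j^2-\kappa
 \ge\log D+\sum_{j:\,D_j>0}\frac{x_{1j}D_j}D\,\E\log\frac{a_j^2}{D_j}-\kappa,
\]
and the claim follows by induction.

Put $Z=f_0^2/D$. The nonnegative variable $Z-1-\log Z$ has mean at most $\kappa s$. By Markov's inequality, $Z\ge e^{-6s-1}$ with probability at least $3/4$.

\paragraph{The replacements.}
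For a sequence $\mathbf j=(j_1,\dots,j_s)$, define
\[
 f_i=f(\be_{j_1},\dots,\be_{j_i},y_{i+1},\dots,y_s),\qquad
 \sigma_i^2=\sum_jx_{ij}\,f(\be_{j_1},\dots,\be_{j_{i-1}},\be_j,y_{i+1},\dots,y_s)^2.
\]
For $i=1,\dots,s$, the algorithm chooses $j_i$ with probability $x_{ij_i}f_i^2/\sigma_i^2$. This is almost surely well defined, since $f_{i-1}\ne0$ implies $\sigma_i>0$. Multiplying the probability of $\mathbf j$ by $f_0^2/f_s^2$ gives
\[
 \E\,\frac{f_0^2}{f_s^2}\le\sum_{\mathbf j}\Big(\prod_ix_{ij_i}\Big)\ \E\prod_{i=1}^s\frac{f_{i-1}^2}{\sigma_i^2},
\]
where $0/0$ is read as $0$.

Fix $\mathbf j$. The $i$-th ratio depends only on $y_i,\dots,y_s$, and its conditional mean given $y_{i+1},\dots,y_s$ is at most $1$. Integrating over $y_1,y_2,\dots$ in this order shows that the right-hand side is at most $1$. Hence $f_s^2\ge f_0^2/4$ with probability at least $3/4$.

With probability at least $1/2$ both events occur, and then $f_s^2\ge e^{-6s-3}D$.
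\end{proof}

\end{document}
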